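# Minimax Differentially Private Estimation of Smooth and Semi-Discrete Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport maps are often learned from personal records, and a released map should not reveal any one of them. We determine the statistical cost of this requirement in two models. For $\alpha$-smooth maps between distributions whose densities need not be smooth, the known private upper and lower bounds differ by a polynomial factor. We close this gap. In dimension $d\ge3$, the minimax squared $L^2$ risk under $\varepsilon$-differential privacy has exact order $n^{-2\alpha/(2\alpha+d-2)}+(n\varepsilon)^{-2\alpha/(\alpha+d-1)}$. In dimension two, the first term becomes $(\log n)/n$. For semi-discrete transport to $m$ separated sites with local cells of comparable mass, we obtain the optimal misassignment rate $\sqrt{m/n}+m/(n\varepsilon)$ for $d\ge3$. One method attains both upper bounds. It updates the dual potential by minimizing linearized objectives with a Sobolev penalty and a multiscale Laplace perturbation. The lower bounds also hold under approximate differential privacy.

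## 1 Introduction

Learning a map that carries one distribution to another is a basic task in statistics and machine learning. Optimal transport supplies a canonical choice, the gradient of a convex potential (Brenier, 1991). Such maps are used for domain adaptation (Courty et al., 2017) and define multivariate ranks and quantiles (Chernozhukov et al., 2017). When the target is discrete, the map partitions a population into cells of prescribed masses. This semi-discrete problem arises in capacity-constrained clustering (Aurenhammer et al., 1998) and in fair post-processing of classifiers (Xian et al., 2023). In applications, the distributions are usually available only through samples.

These samples often describe individuals, and the empirical transport plan exposes them directly, since it sends each source record to a target record. Differential privacy (DP) limits what an output can reveal about one record (Dwork et al., 2006). The difficulty is that a transport map is a nonlinear and nonlocal function of both samples. It can also be much smoother than either distribution, so estimating the distributions privately does not by itself give an accurate map.

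### 1.1 Related works

Hütter and Rigollet (2021) study $\alpha$-smooth maps when the source density is only bounded above and below. For $d\ge2$, they obtain the minimax rate $n^{-2\alpha/(2\alpha+d-2)}$ up to a factor $(\log n)^2$ by minimizing the empirical semi-dual objective over a wavelet class. Divol et al. (2025) treat general function classes, and Manole et al. (2024) analyze plug-in estimators that exploit smoothness of the densities. In the semi-discrete case, Pooladian et al. (2023) establish the rate $n^{-1/2}$ for a fixed set of sites. On the computational side, Genevay et al. (2016) apply stochastic gradients to the semi-dual, Kitagawa et al. (2019) exploit the graph Laplacian structure of its Hessian, and Jacobs and Léger (2020) take gradient steps in a Sobolev metric. None of these works imposes privacy.

Our construction uses several established privacy tools. Adding a random linear term and a quadratic penalty to an objective is due to Chaudhuri et al. (2011). One-pass private optimization over batches of varying size appears in Feldman et al. (2020). Multiscale noise and unequal budgets across scales are used for range queries (Xiao et al., 2011; Cormode et al., 2012) and synthetic data (He et al., 2023). Private synthetic measures have Wasserstein error of order $(n\varepsilon)^{-1/d}$ (He et al., 2023; see also Boedihardjo et al., 2024), a rate that does not benefit from smoothness of a map. Hsu et al. (2016) compute private dual prices for assignment problems, with guarantees on feasibility and welfare rather than on recovery of the assignment.

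The closest work is Lalanne et al. (2025), who introduce the private version of the Hütter–Rigollet problem. Up to logarithmic factors, the privacy terms in their upper and lower bounds are, respectively,
$$
(n\varepsilon)^{-2\alpha/(2\alpha+d)}\qquad\text{and}\qquad(n\varepsilon)^{-2\alpha/(\alpha+d-1)},
$$
which leaves the minimax exponent open. Their estimator selects a potential from a finite cover using noisy objective values. We perturb the derivative of the objective instead, where each record affects only a few coordinates at each scale. This requires two-sided control of the derivative up to the boundary of the domain, which we obtain by folding boundary points back into the interior. Our analysis also avoids uniform convergence and the logarithmic losses that come with it.

### 1.2 Main contributions

We give one method for privately estimating dual potentials and establish three results about it.

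First, we prove a finite-sample bound on the Sobolev error of the potential, with explicit dependence on the resolution. Each record is used at most once, and the method satisfies pure DP.

Second, we determine the private minimax risk for smooth maps up to constants in every dimension $d\ge2$. The exponent in the lower bound of Lalanne et al. (2025) is the correct one, and approximate DP does not improve it.

Third, for semi-discrete transport with local cells, we determine how the misassignment probability depends on the number of sites. For $d\ge3$, learning the partition has the same rate as learning a histogram on a known partition.

*Organization.* Section 2 describes the two models and the privacy constraint. Section 3 constructs the estimator, Section 4 states its guarantees, and Section 5 discusses what remains open. All proofs are in the supplementary material.

*Notation.* Let $\Omega=[0,1]^d$, with $d\ge2$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\|\cdot\|_p$ for the Lebesgue $L^p(\Omega)$ norm. The Hölder norm $\|\cdot\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder seminorms of those of order $k$. For maps, it is maximized over coordinates. Put $\ell_d(t)=\log t$ if $d=2$ and $\ell_d(t)=1$ if $d\ge3$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and the model parameters $M,\alpha$.

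## 2 Preliminaries

### 2.1 Optimal transport from two samples

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, with $n\ge2$. The goal is to estimate the map $T^*$ that minimizes $\mathbb E|T(X)-X|^2$ subject to $T(X)\sim Q$. Fix a constant $M\ge2d$.

**Assumption 1.** The source $P$ has a density on $\Omega$ with values in $[1/M,M]$.

We combine this with one of the following two conditions.

**Assumption 2 (Smooth model).** For some $\alpha>1$, we have $T^*=\nabla f^*$, $\|T^*\|_{C^\alpha}\le M$, and $M^{-1}I\preceq\nabla^2f^*\preceq MI$ on $\Omega$.

Hütter and Rigollet (2021) and Lalanne et al. (2025) impose such bounds on a set larger than $\Omega$. Our upper bound does not need this extension. The instances in our lower bound have it, so our rates also hold for their classes.

In the second model, $Q$ is supported on a public set $\mathcal Y\subset\Omega$ of $m\ge2$ sites, and its weights are unknown. For $f:\mathcal Y\to\mathbb R$, define
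$$
T_f(x)=\operatorname*{argmin}_{y\in\mathcal Y}\big\{\tfrac12|x-y|^2-f(y)\big\},
$$
with a fixed rule for ties. Every $T_f$ is optimal between $P$ and its image, and $T^*=T_{f^*}$ for some potential $f^*$ (Aurenhammer et al., 1998).

**Assumption 3 (Semi-discrete model).** Let $h=m^{-1/d}$. Distinct sites are at distance at least $h/M$, each site has $Q$-mass at least $1/(Mm)$, and $|T^*(x)-x|\le Mh$ on $\Omega$.

Thus the sites quantize the source at the natural scale $h$, as in balanced vector quantization. In particular, every point of $\Omega$ is within $Mh$ of a site. In both models, potentials are defined only up to an additive constant, and we normalize them to have average zero.

### 2.2 Differential privacy

Two datasets are *adjacent* if they differ in one of the $2n$ observations.

**Definition 1.** A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$
\Pr\{\mathcal M(D)\in E\}\le e^\varepsilon\Pr\{\mathcal M(D')\in E\}+\delta
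$$
for all adjacent $D,D'$ and all measurable $E$.

Privacy must hold for every dataset, whether or not it follows the model. We take $1/n\le\varepsilon\le1$ throughout.

## 3 Private estimation of the dual potential

We first specify the candidate potentials and a score that measures their misfit. We then describe the private updates. In each model, potentials are functions on a set $\mathcal S$ with uniform probability measure $\lambda$, and $\|\cdot\|_\lambda$ is the $L^2(\lambda)$ norm. They belong to a compact convex subset $\mathcal F$ of a finite-dimensional Hilbert space $H$. The score is the linear functional
$$
A_f(g)=\mathbb E\,g(a_f(X))-\mathbb E\,g(b_f(Y)),\tag{3.1}
$$
where the maps $a_f$ and $b_f$ move the two samples into $\mathcal S$.

### 3.1 Potentials and scores

**Smooth model.** Here $\mathcal S=\Omega$. Let $V_0\subset V_1\subset\cdots$ be the tensor-product, boundary-corrected wavelet spaces of Cohen et al. (1993), indexed from their coarsest level. Choose them to consist of $C^2$ functions and to contain all polynomials of degree at most $\lceil\alpha\rceil$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. Let $\{\chi_{jk}\}_k$ be the orthonormal basis of $V_j\ominus V_{j-1}$, where $V_{-1}=\{0\}$.

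We use the following standard consequences of locality and polynomial reproduction (Cohen, 2003, Chapter 3). Level $j$ has at most $C2^{jd}$ functions, $\sum_k|\chi_{jk}|\le C2^{jd/2}$, and
$$
\|g-\Pi_jg\|_2\le C2^{-j}\|\nabla g\|_2,\qquad
\|\nabla^i(g-\Pi_jg)\|_\infty\le C2^{-j(\alpha+1-i)}\|g\|_{C^{\alpha+1}}\quad(i=1,2).\tag{3.2}
$$
For a resolution $J$, set $H=\{g\in V_J:\int g=0\}$ with $\|g\|_H=\|\nabla g\|_2$, and
$$
\mathcal F=\big\{f\in H:\ (2M)^{-1}I\preceq\nabla^2f\preceq2MI,\ \ \max_i\|\partial_if\|_\infty\le2M\big\}.
$$

The semi-dual objective is $\mathbb Ef(X)+\mathbb E\max_{z\in\Omega}\{\langle z,Y\rangle-f(z)\}$. Its derivative in direction $g$ is $\mathbb Eg(X)-\mathbb Eg(z_f(Y))$, where
$$
z_f(y)=\operatorname*{argmax}_{z\in\Omega}\{\langle z,y\rangle-f(z)\}.
$$
The law of $z_f(Y)$ may have atoms at corners, and point evaluations are not controlled by $\|\nabla g\|_2$ uniformly in $J$. We therefore fold this mass back into the cube. Let $\sigma:\mathbb R^d\to\Omega$ apply $s\mapsto\operatorname{dist}(s,2\mathbb Z)$ to each coordinate. For a small constant $\tau\in(0,1]$, define
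$$
a_f(x)=x,\qquad b_f(y)=\sigma\big(z_f(y)+\tau\{y-\nabla f(z_f(y))\}\big).\tag{3.3}
$$
The correction vanishes whenever $z_f(y)$ is an interior point.

**Semi-discrete model.** Here $\mathcal S=\mathcal Y$. Join distinct sites by an edge $y\sim y'$ if $|y-y'|\le3Mh$. Let $H$ consist of the functions on $\mathcal Y$ with average zero, and set
$$
\|g\|_H^2=h^{d-2}\sum_{y\sim y'}\{g(y)-g(y')\}^2,
$$
$$
\mathcal F=\{f\in H:\ |f(y)-f(y')|\le4M^3h|y-y'|\text{ for all }y,y'\}.
$$
Take $a_f=T_f$ and $b_f(y)=y$. Let $J$ be the smallest integer with $\sqrt d\,2^{-J}<h/M$, so that $2^J\asymp1/h$.

The next lemma provides coordinates in which one record has small influence.

**Lemma 1 (Multiscale decomposition).** *In either model there are data-independent functions $\phi_{jk}$ on $\mathcal S$ and linear functionals $c_{jk}$ on $H$, indexed by $0\le j\le J$ and $1\le k\le K_j\le C2^{jd}$, with the following properties. Every $g\in H$ is the sum of the components $g_j=\sum_kc_{jk}(g)\phi_{jk}$, which are orthogonal in $L^2(\lambda)$. Moreover,*
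$$
\sum_k|\phi_{jk}|\le1,\qquad\|g_j\|_\lambda\le C2^{-j}\|g\|_H,\qquad|c_{jk}(g)|\le C2^{j(d-2)/2}\|g\|_H.
$$

### 3.2 The private estimator

Fix constants $\gamma>0$ and $\rho\in(0,1)$. Let $N$ be the smallest nonnegative integer with $(1-\rho)\rho^Nn<1$. Choose disjoint batches $I_1,\dots,I_N\subset\{1,\dots,n\}$ and privacy budgets for the levels according to
$$
n_t=|I_t|=\lfloor(1-\rho)\rho^{N-t}n\rfloor,\qquad\varepsilon_j=\tfrac14\,2^{-(J-j)/2}\varepsilon.
$$
Start from any fixed $f_0\in\mathcal F$. In round $t$, draw independent Laplace variables $w_{tjk}$ with scales $2/\varepsilon_j$, and compute
$$
S_{tjk}=\sum_{i\in I_t}\big\{\phi_{jk}(a_{f_{t-1}}(X_i))-\phi_{jk}(b_{f_{t-1}}(Y_i))\big\}+w_{tjk},\tag{3.4}
$$
$$
f_t=\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac1{n_t}\sum_{j,k}S_{tjk}\,c_{jk}(f)+\frac\gamma2\|f-f_{t-1}\|_H^2\Big\}.\tag{3.5}
$$
The estimator is $\widetilde T=\nabla f_N$ in the smooth model and $\widetilde T=T_{f_N}$ in the semi-discrete model. It requires $O(\log n)$ convex programs of the form (3.5).

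**Role of the penalty.** The penalty is centered at the previous iterate, so it leaves no persistent shrinkage bias. The score is well conditioned in the norm of $H$, uniformly in $J$. A constant $\gamma$ therefore gives geometric contraction, and errors from the small early batches die out.

**Role of the perturbation.** A record has bounded $\ell_1$ influence at each level. The noise at level $j$ then contributes at most order $2^{2j(d-1)}/(n_t\varepsilon_j)^2$ to the squared error. For $d\ge2$, these terms grow geometrically even though the coarse levels receive smaller budgets, so the finest level determines the cost.

## 4 Theoretical results

We begin with privacy and the regularity of the score. We then bound the error of the potential and derive the minimax rates.

**Proposition 1 (Privacy).** *For any $\gamma$, $\rho$ and $\tau$, the collection $(S_{tjk})$, the potentials $f_1,\dots,f_N$ and the map $\widetilde T$ are jointly $(\varepsilon,0)$-DP.*

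In the smooth model, put $f^\circ=\Pi_Jf^*$ and $\beta=\|\nabla(f^\circ-f^*)\|_2$. In the semi-discrete model, put $f^\circ=f^*$ and $\beta=0$. Let $\|\cdot\|_*$ be the dual norm on $H$.

**Proposition 2 (Regularity of the score).** *There are constants $\tau$, $J_0$ and $0<\mu\le1\le L$, depending only on $d,M,\alpha$, with the following property. Suppose that Assumption 1 holds, together with either Assumption 2 and $J\ge J_0$, or Assumption 3. Then $f^\circ\in\mathcal F$, the set $\mathcal F$ has diameter at most $C$, and every $f\in\mathcal F$ satisfies:*

(i) *the laws of $a_f(X)$ and $b_f(Y)$ are at most $C\lambda$;*

(ii) $\|A_f\|_*\le L(\|f-f^\circ\|_H+\beta)$;

(iii) $A_f(f-f^\circ)\ge\mu\|f-f^\circ\|_H^2-L\beta^2$;

(iv) *in the semi-discrete model, $P(T_f\ne T^*)\le Ch^{-1}\|f-f^*\|_H$.*

From now on we use this $\tau$ and the tuning
$$
\gamma=2L^2/\mu,\qquad\rho=(1-\mu/\gamma)^{1/4}.\tag{4.1}
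$$

**Theorem 1 (Finite-sample error of the potential).** *Under the conditions of Proposition 2 and (4.1),*
$$
\mathbb E\|f_N-f^\circ\|_H^2\le C\Big\{\beta^2+\frac1n\sum_{j=0}^J2^{j(d-2)}+\frac{2^{2J(d-1)}}{n^2\varepsilon^2}\Big\}.
$$

The three terms are the approximation, sampling and privacy errors. Private selection from a cover incurs a privacy term of order $2^{Jd}/(n\varepsilon)$, up to logarithms. The quadratic dependence on $1/(n\varepsilon)$ in Theorem 1 is what changes the final exponent.

**Theorem 2 (Minimax rate for smooth maps).** *Let $d\ge2$, $\alpha>1$ and $0\le\delta\le\varepsilon$. Then*
$$
\inf_{\widehat T}\ \sup_{P,T^*}\ \mathbb E\|\widehat T-T^*\|_{L^2(P)}^2\ \asymp\ \ell_d(n)\,n^{-\frac{2\alpha}{2\alpha+d-2}}+(n\varepsilon)^{-\frac{2\alpha}{\alpha+d-1}},
$$
*where the infimum is over $(\varepsilon,\delta)$-DP estimators and the supremum is over Assumptions 1 and 2. The upper bound is attained by the $(\varepsilon,0)$-DP estimator $\widetilde T$ with the smallest $J\ge J_0$ such that*
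$$
2^J\ge R:=\min\big\{n^{1/(2\alpha+d-2)},\ (n\varepsilon)^{1/(\alpha+d-1)}\big\}.
$$

For $d\ge3$, privacy leaves the rate unchanged exactly when $\varepsilon\gtrsim n^{-(\alpha-1)/(2\alpha+d-2)}$. In comparison, the upper bound of Lalanne et al. (2025) is polynomially slower than the non-private rate for every $\varepsilon\le1$. Taking $\varepsilon=1$ in Theorem 2 also removes the logarithmic gap in Hütter and Rigollet (2021), because our lower bound for the first term does not use privacy.

The polynomial terms in the lower bound are due to these two papers when $\delta=0$. We include a proof to cover $\delta>0$ and the logarithm in dimension two.

**Remark 1 (Dimension one).** For $d=1$, take $\varepsilon_j=\varepsilon/(J+1)$ and $2^J\asymp(n\varepsilon)^{1/\alpha}$. The same proof gives risk at most $C\{1/n+\log^3(2n\varepsilon)/(n\varepsilon)^2\}$. This matches the lower bound of Lalanne et al. (2025) up to the logarithmic factor.

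**Theorem 3 (Minimax rate for semi-discrete maps).** *Under Assumptions 1 and 3,*
$$
\mathbb E\,P(\widetilde T\ne T^*)\le C\Big\{\sqrt{\frac{m\,\ell_d(m)}n}+\frac m{n\varepsilon}\Big\}.
$$
*Conversely, let $m^{1/d}\ge3$ be an integer, and let $\mathcal Y$ consist of the centers of the regular grid of side $h$. If $0\le\delta\le\varepsilon$, every $(\varepsilon,\delta)$-DP estimator satisfies*
$$
\sup_{P,T^*}\mathbb E\,P(\widehat T\ne T^*)\ge c\min\Big\{1,\ \sqrt{\frac mn}+\frac m{n\varepsilon}\Big\},
$$
*where the supremum is over Assumptions 1 and 3. This holds even if $Q$ is known to be uniform.*

The privacy term is sharp for all $d\ge2$, and the sampling term is sharp for $d\ge3$. The rate $\sqrt{m/n}+m/(n\varepsilon)$ is also that of privately estimating a distribution on $m$ known categories in total variation (Acharya et al., 2021). Theorem 3 bounds the total error in the cell masses as well, since that error is at most twice the misassignment probability.

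## 5 Discussion

We have shown that transport maps can be estimated privately at the minimax rate by perturbing the derivative of the semi-dual at several scales. For smooth maps in dimension $d\ge2$, this settles the dependence on the sample size and the privacy budget, without any smoothness assumption on the densities.

Some questions remain. First, logarithmic gaps persist for smooth maps in dimension one and for the semi-discrete sampling term in dimension two. Second, the tuning uses $M$ and $\alpha$, and adaptation to unknown smoothness would require private selection of the resolution. Third, Assumption 3 requires each cell to lie near its site. Without this condition, the geometry in which the score is well conditioned may itself have to be learned from the data.

## Supplementary material: proofs

### A.1 Proof of Lemma 1

**Smooth model.** Put $s_j=\sup_x\sum_k|\chi_{jk}(x)|\le C2^{jd/2}$, $\phi_{jk}=\chi_{jk}/s_j$ and $c_{jk}(g)=s_j\langle g,\chi_{jk}\rangle$. The bound on $\|g_j\|_\lambda$ follows from (3.2) for $j\ge1$ and from the Poincaré inequality for $j=0$. The last bound follows from $|c_{jk}(g)|\le s_j\|g_j\|_\lambda$.

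**Semi-discrete model.** By separation, a ball of radius $Kh$ contains at most $C_K$ sites. We first show that, for every fixed $K$,
$$
h^{d-2}\sum_{|y-y'|\le Kh}\{g(y)-g(y')\}^2\le C_K\|g\|_H^2.\tag{A.1}
$$
Divide the segment from $y$ to $y'$ into at most $K+1$ steps of length at most $h$. Replace each division point by a nearest site. Consecutive sites are within $(2M+1)h$, so they are equal or adjacent. Each edge is used by at most $C_K$ pairs, and Cauchy–Schwarz gives (A.1). The same construction shows that the graph is connected, so $\|\cdot\|_H$ is a norm.

Let $\Pi_j$ now average a function over the sites in each dyadic cube of side $2^{-j}$. Then $\Pi_0g=0$ and $\Pi_Jg=g$ for $g\in H$. We claim that
$$
\|g-\Pi_jg\|_\lambda\le C2^{-j}\|g\|_H\qquad(0\le j\le J).\tag{A.2}
$$
Let $\bar g(x)$ be the value of $g$ at a site nearest to $x$. Let $\omega(x)$ be the oscillation of $g$ over the sites in $B(x,2Mh)$. By (A.1), $\int_\Omega\omega^2\le Ch^2\|g\|_H^2$.

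Fix a dyadic cube $D$ of side $2^{-j}\ge ch$, and put $q=\lceil\sqrt d\,2^{-j}/h\rceil\le C2^{-j}/h$. For $x,x'\in D$,
$$
|\bar g(x)-\bar g(x')|\le\sum_{i=0}^{q-1}\omega\big(x+\tfrac iq(x'-x)\big).
$$
If $x,x'$ are independent and uniform on $D$, each argument of $\omega$ has density at most $2^d/\operatorname{vol}(D)$. Squaring and averaging gives
$$
\int_D(\bar g-\bar g_D)^2\le Cq^2\int_D\omega^2,
$$
where $\bar g_D$ is the mean over $D$. For each site $y\in D$, we have $\bar g=g(y)$ on $D\cap B(y,h/(3M))$. These sets are disjoint and have volume at least $ch^d=c/m$. Summing over sites and cubes proves (A.2), since $\Pi_jg$ is the best approximation that is constant on each cube.

Take $g_0=0$ and $g_j=\Pi_jg-\Pi_{j-1}g$. These components are orthogonal, and (A.2) bounds their norms. Let $\phi_{jk}$ be the indicators of the level-$j$ cubes that contain a site, and let $c_{jk}(g)$ be the corresponding values of $g_j$.

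Each such cube has $\lambda$-mass at least $c2^{-jd}$. If its side exceeds $6Mh$, this holds because every point is within $Mh$ of a site. Otherwise, one site already has enough mass. Hence $|c_{jk}(g)|\le C2^{jd/2}\|g_j\|_\lambda$. ∎

### A.2 Proof of Proposition 1

Write the joint density of the released sums as a product of conditional densities over rounds. Given the earlier releases, $f_{t-1}$ is fixed. Replacing one observation therefore changes at most one factor, namely the one for its batch. In that round, Lemma 1 shows that the vector of level-$j$ sums moves by at most $2$ in $\ell_1$. The ratio of the Laplace densities is thus at most $\exp(\sum_j\varepsilon_j)\le e^\varepsilon$. All other outputs are functions of the released sums. ∎

### A.3 Proof of Proposition 2 in the smooth model

Since $\alpha>1$, (3.2) gives $f^\circ\in\mathcal F$ for $J\ge J_0$, and also
$$
\beta\le C2^{-J\alpha}.\tag{A.3}
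$$
The diameter bound follows from the gradient constraint.

Fix $f\in\mathcal F$, and put $u=f-f^*$ and $\xi=|\nabla u|$. The function $\xi$ is $2M$-Lipschitz and bounded by $3M\sqrt d$. For $x\in\Omega$, write
$$
y=\nabla f^*(x),\quad z=z_f(y),\quad r=y-\nabla f(z),\quad W=z+\tau r,\quad U=\sigma(W).
$$
Since $\nabla f^*(X)\sim Q$, definition (3.1) reads $A_f(g)=\int\{g(x)-g(U)\}\,dP(x)$. We use this formula for all $g\in C^1(\Omega)$.

*Step 1: displacement.* Optimality of $z$ means that $r$ lies in the normal cone of $\Omega$ at $z$. In particular, $\langle r,x-z\rangle\le0$, so
$$
\frac{|x-z|^2}{2M}\le\langle\nabla f(x)-\nabla f(z),x-z\rangle\le\langle\nabla u(x),x-z\rangle.
$$
Thus $|x-z|\le2M\xi(x)$ and $|r|\le\xi(x)+2M|x-z|\le5M^2\xi(x)$. The map $\sigma$ is $1$-Lipschitz and fixes $\Omega$. Therefore
$$
|U-z|\le5M^2\tau\,\xi(x),\qquad|U-x|\le|W-x|\le6M^2\xi(x).\tag{A.4}
$$

*Step 2: a boundary inequality.* Put $\zeta(x)=\min\{\xi(x),\operatorname{dist}(x,\partial\Omega)\}$. We claim that
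$$
\|\zeta\|_2\ge c\|\xi\|_2.\tag{A.5}
$$
Let $o$ be the center of $\Omega$, let $\theta=1/(8M\sqrt d)$, and define $\Psi(x)=x+\theta\xi(x)(o-x)$. Since $\theta\xi\le1$, the point $\Psi(x)$ lies in $\Omega$ at distance at least $\theta\xi(x)/2$ from the boundary. The Lipschitz bound on $\xi$ gives $\xi(\Psi(x))\ge7\xi(x)/8$. Hence $\zeta\circ\Psi\ge\theta\xi/2$.

The map $\Psi-\mathrm{id}$ has Lipschitz constant at most $4M\sqrt d\,\theta=1/2$. So $\Psi$ is injective with a $2$-Lipschitz inverse, and $\int(\zeta\circ\Psi)^2\le2^d\int\zeta^2$. This proves (A.5).

*Step 3: lower bound on the score.* We have
$$
u(x)-u(z)=\{f(x)-f(z)-\langle y,x-z\rangle\}+\{f^*(z)-f^*(x)-\langle y,z-x\rangle\}\ge\frac{|x-z|^2}{2M}.
$$
The first bracket is nonnegative by the definition of $z$, and the second is bounded below by strong convexity.

If $z$ is interior, then $r=0$ and $\xi(x)=|\nabla f(x)-\nabla f(z)|\le2M|x-z|$. Otherwise, $|x-z|\ge\operatorname{dist}(x,\partial\Omega)$. In both cases $|x-z|\ge\zeta(x)/(2M)$. By (A.5) and Assumption 1,
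$$
\int\{u(x)-u(z)\}\,dP(x)\ge c_1\|\xi\|_2^2.
$$
The segment from $z$ to $U$ lies in $\Omega$, within $6M^2\xi(x)$ of $x$. On it, $\xi\le(1+12M^3)\xi(x)$. By (A.4),
$$
\int|u(z)-u(U)|\,dP(x)\le C_1\tau\|\xi\|_2^2.
$$
Neither $c_1$ nor $C_1$ depends on $\tau$. Fixing $\tau=\min\{1,c_1/(2C_1)\}$ yields
$$
A_f(u)\ge c\|\xi\|_2^2.\tag{A.6}
$$

*Step 4: bounded density.* Let $\pi$ be the Euclidean projection onto $\Omega$. Since $r$ is normal at $z$, we have $\pi(W)=z$ and
$$
y=\nabla f(\pi(W))+\{W-\pi(W)\}/\tau.
$$
For two points $x,x'$, it follows that
$$
|x-x'|\le M|y-y'|\le M(2M+1/\tau)|W-W'|.
$$
So $x\mapsto W$ has a Lipschitz inverse, and $W$ has density at most $C$ when $x\sim P$. By (A.4), $W$ lies in a fixed bounded cube, on which $\sigma$ consists of at most $C$ isometric pieces. Hence $U$ has density at most $C$. Together with Assumption 1, this proves (i).

*Step 5: upper bound on the score.* For $g\in C^1(\Omega)$, let $\mathcal G$ be the Hardy–Littlewood maximal function of $|\nabla g|\mathbf 1_\Omega$. Then $\|\mathcal G\|_2\le C\|\nabla g\|_2$. We use the standard pointwise inequality (Hajłasz, 1996)
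$$
|g(x)-g(x')|\le C|x-x'|\{\mathcal G(x)+\mathcal G(x')\},\qquad x,x'\in\Omega.
$$
To check it up to the boundary, take a cube $D\subset\Omega$ of side $\max_i|x_i-x_i'|$ containing both points. Lemma 7.16 of Gilbarg and Trudinger (2001) bounds the difference between $g(x)$ and its mean over $D$ by $C\int_D|\nabla g(v)||x-v|^{1-d}dv$. Summing over dyadic annuli bounds this by $C|x-x'|\mathcal G(x)$. The same argument applies at $x'$.

Apply the inequality with $x'=U$. Cauchy–Schwarz, (A.4) and Step 4 give
$$
|A_f(g)|\le C\|\xi\|_2\|\nabla g\|_2.\tag{A.7}
$$
The quantities $\|\xi\|_2$ and $\|f-f^\circ\|_H$ differ by at most $\beta$, so (A.7) proves (ii). Finally, (A.6), (A.7) and Young's inequality give
$$
A_f(f-f^\circ)=A_f(u)+A_f(f^*-f^\circ)\ge c\|\xi\|_2^2-C\beta\|\xi\|_2\ge c'\|f-f^\circ\|_H^2-C'\beta^2,
$$
which is (iii). ∎

### A.4 Proof of Proposition 2 in the semi-discrete model

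Write $D_y(x)=\frac12|x-y|^2-f^*(y)$. Each difference $D_{y'}-D_y$ is affine, with gradient of norm $|y-y'|$.

*Step 1: feasibility and locality.* The function $F=\min_yD_y$ has gradient $x-T^*(x)$ almost everywhere, so it is $Mh$-Lipschitz on $\Omega$. For distinct sites $y,y'$, choose $x,x'$ with $T^*(x)=y$ and $T^*(x')=y'$. Since $f^*(y)=\frac12|x-y|^2-F(x)$, and likewise for $y'$,
$$
|f^*(y)-f^*(y')|\le\tfrac12M^2h^2+Mh(|y-y'|+2Mh)\le4M^3h|y-y'|.
$$
Thus $f^*\in\mathcal F$. There are at most $Cm$ edges, so $\|f\|_H\le Ch$ on $\mathcal F$.

For $f\in\mathcal F$, put $s=|T_f(x)-x|$. Comparing $T_f(x)$ with a nearest site gives
$$
s^2/2\le M^2h^2/2+4M^3h(s+Mh),
$$
so $s\le10M^3h$. Every site therefore receives mass at most $Ch^d=C/m$ under $T_f$. This applies to $f^*$ too, and proves (i).

*Step 2: misassigned mass.* Put $u=f-f^*$. If $T^*(x)=y$ and $T_f(x)=y'\ne y$, then $|y-y'|\le11M^3h$ and
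$$
0\le D_{y'}(x)-D_y(x)\le u(y')-u(y).
$$
Such points lie in $B(y,Mh)$ and in a slab of width at most $M|u(y')-u(y)|/h$. Their probability $p_{yy'}$ is thus at most $Ch^{d-2}|u(y')-u(y)|$. Cauchy–Schwarz and (A.1) yield
$$
|A_f(g)|\le\sum_{y\ne y'}p_{yy'}|g(y')-g(y)|\le C\|u\|_H\|g\|_H,
$$
$$
P(T_f\ne T^*)=\sum_{y\ne y'}p_{yy'}\le C(mh^{d-2})^{1/2}\|u\|_H=Ch^{-1}\|u\|_H.
$$
These are (ii) and (iv).

*Step 3: lower bound on the score.* We have $A_f(u)=\int G\,dP$, where $G(x)=u(T_f(x))-u(T^*(x))$. The site $T_f(x)$ minimizes $D_y(x)-u(y)$, while $T^*(x)$ minimizes $D_y(x)$. Hence, for every site $v$,
$$
G(x)\ge u(v)-u(T^*(x))-\{D_v(x)-D_{T^*(x)}(x)\}.\tag{A.8}
$$
In particular, $G\ge0$. Fix an edge $y\sim y'$ with $\Delta=u(y')-u(y)>0$. Since $f,f^*\in\mathcal F$, we have $\Delta\le Ch^2$. We will show that
$$
\int_{\Omega\cap B(y,4Mh)}G(x)\,dx\ge ch^{d-2}\Delta^2.\tag{A.9}
$$
Each point belongs to these balls for at most $C$ edges, so summing (A.9) proves (iii).

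The closed cells of $T^*$ are convex, have volume at least $h^d/M^2$, and lie in balls of radius $Mh$. By John's theorem, each contains an ellipsoid of at least $d^{-d}$ times its volume. All semiaxes of this ellipsoid are at most $Mh$, so each cell contains a ball of radius $2\kappa h$ for a constant $\kappa>0$. Let $x_0,x_1$ be the centers of such balls in the cells of $y,y'$.

Let $\mathcal N$ be the set of sites in $B(y,5Mh)$, and let $C_0$ be a constant bound on its size. Some open subinterval of $(u(y),u(y'))$ of length $\Delta/C_0$ contains no value of $u$ on $\mathcal N$. It splits $\mathcal N$ into a lower group $\mathcal N_-\ni y$ and an upper group $\mathcal N_+\ni y'$. Define
$$
\Gamma=\min_{v\in\mathcal N_+}D_v-\min_{v\in\mathcal N_-}D_v.
$$
Subtracting $D_y$ inside both minima shows that $\Gamma$ is $10Mh$-Lipschitz. For $v\ne y$, the affine function $D_v-D_y$ is nonnegative on $B(x_0,2\kappa h)$ and has slope at least $h/M$. Hence $\Gamma\ge\kappa h^2/M$ on $B(x_0,\kappa h)$. Also, $\Gamma\le0$ on $B(x_1,\kappa h)$.

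Put $t=\min\{\Delta/(2C_0),\kappa h^2/M\}$, so that $t\ge c\Delta$. Consider the parallel segments from $x_0+e$ to $x_1+e$, where $e\perp x_1-x_0$ and $|e|\le\kappa h$. They lie in $\Omega\cap B(y,4Mh)$, where $T^*$ takes values in $\mathcal N$. On each segment, the set $\{0<\Gamma<t\}$ has length at least $t/(10Mh)$. The union of these sets therefore has volume at least $ch^{d-2}\Delta$.

On this union, $T^*(x)\in\mathcal N_-$. Applying (A.8) with the minimizer in $\mathcal N_+$ gives $G\ge\Delta/C_0-t\ge\Delta/(2C_0)$. This proves (A.9). ∎

### A.5 Proof of Theorem 1

The linear functional in (3.5) equals $A_{f_{t-1}}+Z_t+Z_t'$, where $Z_t$ is the sampling error and $Z_t'=n_t^{-1}\sum_{j,k}w_{tjk}c_{jk}$. Let $\mathbb E_t$ denote expectation given the earlier rounds. Because the batch is fresh, $Z_t$ and $Z_t'$ are conditionally independent and centered.

Let $(e_l)$ be an orthonormal basis of $H$. By Lemma 1, the map $g\mapsto g_j$ from $H$ to $L^2(\lambda)$ has rank at most $C2^{jd}$ and norm at most $C2^{-j}$. Its squared Hilbert–Schmidt norm is therefore at most $C2^{j(d-2)}$. Proposition 2(i) and orthogonality of the levels give
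$$
\mathbb E_t\|Z_t\|_*^2=\sum_l\mathbb E_tZ_t(e_l)^2\le\frac C{n_t}\sum_l\|e_l\|_\lambda^2\le\frac{Cv_J}{n_t},\qquad v_J:=\sum_{j=0}^J2^{j(d-2)}.
$$
For the privacy noise, Lemma 1 and $d\ge2$ give
$$
\mathbb E_t\|Z_t'\|_*^2=\frac1{n_t^2}\sum_{j,k}\frac8{\varepsilon_j^2}\|c_{jk}\|_*^2\le\frac C{n_t^2\varepsilon^2}\sum_{j=0}^J2^{J-j}2^{2j(d-1)}\le\frac{C2^{2J(d-1)}}{n_t^2\varepsilon^2}.
$$

Identify functionals with their Riesz representatives. Then $f_t$ is the projection of $f_{t-1}-(A_{f_{t-1}}+Z_t+Z_t')/\gamma$ onto $\mathcal F$. Put $E_t=\|f_t-f^\circ\|_H^2$. Proposition 2 and (4.1) imply
$$
\begin{aligned}
\|f_{t-1}-f^\circ-A_{f_{t-1}}/\gamma\|_H^2
&\le E_{t-1}-\frac2\gamma(\mu E_{t-1}-L\beta^2)+\frac{2L^2}{\gamma^2}(E_{t-1}+\beta^2)\\
&\le\rho^4E_{t-1}+2\beta^2.
\end{aligned}
$$
Projection cannot increase the distance to $f^\circ\in\mathcal F$. Therefore
$$
\mathbb EE_t\le\rho^4\,\mathbb EE_{t-1}+2\beta^2+\frac{Cv_J}{n_t}+\frac{C2^{2J(d-1)}}{n_t^2\varepsilon^2}.
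$$
Since $n_t\ge(1-\rho)\rho^{N-t}n/2$, we have $\sum_t\rho^{4(N-t)}n_t^{-i}\le Cn^{-i}$ for $i=1,2$. The choice of $N$ and the diameter bound give $\rho^{4N}E_0\le Cn^{-4}$. Unrolling the recursion completes the proof. ∎

### A.6 A testing inequality

Both lower bounds use Assouad's method with a coupling bound for private algorithms, as in Acharya et al. (2021).

**Lemma 2.** *Fix $Q$ and source densities $p_\theta\ge1/M$, indexed by $\theta\in\{0,1\}^K$. Suppose that*
$$
\min\big\{\sqrt{Mn}\,\|p_\theta-p_{\theta'}\|_2,\ n\varepsilon\|p_\theta-p_{\theta'}\|_1\big\}\le\tfrac12\tag{A.10}
$$
*whenever $\theta,\theta'$ differ in one bit. If $\theta$ is uniform and $\widehat\theta$ is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon$, then $\Pr(\widehat\theta_k\ne\theta_k)\ge1/4$ for every $k$.*

*Proof.* Each term in the minimum bounds the total variation distance between the two output laws. For the first term, use Pinsker's inequality and $\mathrm{KL}(p_\theta,p_{\theta'})\le M\|p_\theta-p_{\theta'}\|_2^2$. For the second, outputs on adjacent datasets are within $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. The samples can be coupled to differ in $n\|p_\theta-p_{\theta'}\|_1/2$ records on average, so the triangle inequality gives the bound. Conditional on the other bits, the testing error is thus at least $(1-1/2)/2$. ∎

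### A.7 Proof of Theorem 2

**Upper bound.** Assumption 1 gives $\|\widetilde T-T^*\|_{L^2(P)}^2\le2M(\|f_N-f^\circ\|_H^2+\beta^2)$. Since $2^J\asymp R$, Theorem 1 and (A.3) bound the risk by
$$
C\Big\{R^{-2\alpha}+\frac{\ell_d(n)R^{d-2}}n+\frac{R^{2(d-1)}}{n^2\varepsilon^2}\Big\}.
$$
By definition, $R^{2\alpha+d-2}\le n$ and $R^{\alpha+d-1}\le n\varepsilon$, with equality in one of them. Each term is therefore at most a constant times the claimed rate.

**Lower bound.** Let $Q$ be uniform on $\Omega$. We use potentials
$$
f_\theta(x)=\tfrac12|x|^2+\sum_k\theta_kg_k(x),
$$
where the $g_k$ are smooth on $\mathbb R^d$ and satisfy three conditions, with $\kappa$ a small constant:

1. The gradients $\nabla g_k$ are orthogonal in $L^2(\Omega)$.
2. We have $\partial_ig_k(x)=0$ whenever $x_i\in\{0,1\}$.
3. For every $\theta$, $\|\sum_k\theta_k\nabla g_k\|_{C^\alpha(\mathbb R^d)}\le C\kappa$.

By the third condition, $\nabla^2f_\theta$ is uniformly close to $I$, so $T_\theta=\nabla f_\theta$ is a diffeomorphism of $\mathbb R^d$. Its $i$th coordinate is strictly increasing in $x_i$ and equals $x_i$ when $x_i\in\{0,1\}$. Hence $T_\theta$ maps $\Omega$ onto itself. It carries the density $p_\theta=\det\nabla^2f_\theta$ to $Q$, and it is optimal because it is the gradient of a convex function. Assumptions 1 and 2 hold for small $\kappa$.

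Flipping bit $k$ changes $p_\theta$ pointwise by at most $C|\nabla^2g_k|$. Given an estimator $\widehat T$, let $\widehat\theta_k$ be the element of $\{0,1\}$ nearest to $\langle\widehat T-\mathrm{id},\nabla g_k\rangle/\|\nabla g_k\|_2^2$. If (A.10) holds, Bessel's inequality and Lemma 2 bound the worst-case risk below by
$$
\frac1{16M}\sum_k\|\nabla g_k\|_2^2.\tag{A.11}
$$

*Polynomial terms.* Put $s=1/\lceil R\rceil$ and fix a nonzero $\eta\in C_c^\infty((0,1)^d)$. Partition $\Omega$ into cubes $x_k+[0,s]^d$, and take
$$
g_k(x)=\kappa s^{\alpha+1}\eta((x-x_k)/s).
$$
The supports are disjoint, so the three conditions hold. For neighboring $\theta,\theta'$,
$$
\|p_\theta-p_{\theta'}\|_1\le C\kappa s^{\alpha+d-1},\qquad\|p_\theta-p_{\theta'}\|_2\le C\kappa s^{(2\alpha+d-2)/2}.
$$
The definition of $R$ gives (A.10) for small $\kappa$. The quantity (A.11) is at least $cs^{2\alpha}\asymp R^{-2\alpha}$, and $R^{-2\alpha}$ is the larger of the two polynomial terms.

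*The logarithm for $d=2$.* Let $K=\lfloor n^{1/(2\alpha+2)}\rfloor$. For $k\in\{1,\dots,K\}^2$, take
$$
g_k(x)=\frac{\kappa}{\sqrt n\,|k|^2}\cos(\pi k_1x_1)\cos(\pi k_2x_2).
$$
The first two conditions are immediate. The third follows from
$$
\sum_k\|\nabla g_k\|_{C^\alpha}\le C\kappa n^{-1/2}\sum_k|k|^{\alpha-1}\le C\kappa K^{\alpha+1}/\sqrt n\le C\kappa.
$$
Neighboring densities differ by at most $C\kappa/\sqrt n$ pointwise, so (A.10) holds. The quantity (A.11) is at least
$$
\frac cn\sum_k|k|^{-2}\ge\frac{c'\log(K+1)}n\ge\frac{c''\log n}n.
$$
Combining the two constructions proves the theorem. ∎

### A.8 Proof of Theorem 3

**Upper bound.** Here $\beta=0$ and $2^J\asymp m^{1/d}$. Theorem 1 gives
$$
\mathbb E\|f_N-f^*\|_H^2\le Ch^2\Big\{\frac{m\,\ell_d(m)}n+\frac{m^2}{n^2\varepsilon^2}\Big\}.
$$
Proposition 2(iv) and Jensen's inequality give the claim.

**Lower bound.** Let $Q$ be uniform on the sites. Choose $K\ge cm$ disjoint blocks of $3^d$ grid cubes, and let $y_k$ be the central site of block $k$. For a small constant $\kappa$, put
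$$
t=\kappa\min\big[1,\ \max\{\sqrt{m/n},\ m/(n\varepsilon)\}\big].
$$
Before centering, define $f_\theta(y_k)=\theta_kth^2$ and $f_\theta=0$ at all other sites. Let $E_k$ be the set of points outside the grid cube of $y_k$ that satisfy
$$
|x-y_k|^2-2th^2<\operatorname{dist}(x,\mathcal Y)^2.
$$
Write $v=(x-y_k)/h$. Comparison with the $2d$ axis neighbors of $y_k$ shows that $\max_i|v_i|<1/2+t$ on $E_k$. Conversely, $E_k$ contains the slab where $1/2<v_1<1/2+t$ and $|v_i|<1/2$ for $i\ge2$. Thus $E_k$ lies in block $k$ and
$$
th^d\le\operatorname{vol}(E_k)\le Cth^d.
$$
Up to null sets, $T_{f_\theta}$ is the nearest-site map, except that it sends $E_k$ to $y_k$ when $\theta_k=1$.

Every cell has volume $h^d\{1+O(t)\}$. Let $p_\theta$ be constant on each cell, with mass $1/m$ there. Then $T_{f_\theta}$ is the optimal map from $p_\theta$ to $Q$, and Assumptions 1 and 3 hold. Flipping bit $k$ changes $p_\theta$ only on block $k$, and by at most $Ct$. Hence
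$$
\|p_\theta-p_{\theta'}\|_1\le Ct/m,\qquad\|p_\theta-p_{\theta'}\|_2\le Ct/\sqrt m,
$$
and (A.10) holds for small $\kappa$.

Given $\widehat T$, set $\widehat\theta_k=1$ if it sends more than half of $E_k$ to $y_k$, and $\widehat\theta_k=0$ otherwise. If $\widehat\theta_k\ne\theta_k$, then $\widehat T$ misassigns at least half of $E_k$. By Lemma 2, the average risk is at least $Kth^d/(8M)\ge ct$. ∎
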